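# Local superlinear convergence of the method of multipliers for equality-constrained optimization near critical, but not 2-critical, multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of multipliers for equality-constrained problems is known to converge superlinearly near a strongly noncritical Lagrange multiplier. We extend this to critical multipliers. For optimization problems with Lipschitzian second derivatives, it suffices that the multiplier is not 2-critical. Suppose that the inverse penalty parameter and the subproblem tolerance are of smaller order than the distance to the solution set. Then, near such a primal-dual solution, the subproblems have exact solutions satisfying the usual localization condition, and every sequence satisfying that condition converges Q-superlinearly. No constraint qualification or second-order sufficiency is assumed. The assumption on the multiplier is necessary for the underlying one-step estimate. For almost all values of the Hessians at the solution, it holds at every multiplier. The starting multiplier can then be arbitrary, provided the first penalty parameter is large enough. For nonsymmetric variational problems, we obtain the same local convergence when the critical subspace is one-dimensional and a transversality condition holds.

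**Key words:** method of multipliers, augmented Lagrangian, variational problem, critical Lagrange multiplier, superlinear convergence, Borsuk's theorem.

**AMS subject classifications.** 65K05, 65K15, 90C30.

## 1 Introduction

This paper studies the method of multipliers near a solution whose Lagrange multiplier may be critical. The method is due to Hestenes [7] and Powell [16]. Its classical local theory [1] requires regular constraints and second-order sufficiency. Regularity was removed in [4], and second-order sufficiency was weakened to noncriticality in [11]. Our aim is to go beyond noncriticality.

Let $F:\mathbb R^n\to\mathbb R^n$, $h:\mathbb R^n\to\mathbb R^l$ and $D=h^{-1}(0)$, and let $T_D(x)$ be the contingent cone to $D$ at $x$. The variational problem

$$x\in D,\qquad \langle F(x),\xi\rangle\ge0\quad\forall\,\xi\in T_D(x) \tag{1.1}$$

has the primal-dual system

$$G(x,\lambda):=F(x)+h'(x)^{\mathrm T}\lambda=0,\qquad h(x)=0. \tag{1.2}$$

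By the *optimization case* we mean $F=f'$. Then (1.2) is the Lagrange system for minimizing $f$ on $D$.

Fix a solution $\bar u=(\bar x,\bar\lambda)$ of (1.2), and let $\mathcal M$ be the affine set of multipliers associated with $\bar x$. For $u=(x,\lambda)$, put

$$\Delta(u)=\operatorname{dist}(u,\{\bar x\}\times\mathcal M),\qquad \rho(u)=\|(G(u),h(x))\|.$$

The method stops if $u^k$ solves (1.2). Otherwise it takes an inverse penalty parameter $\sigma_k>0$ and a tolerance $\tau_k\ge0$, and finds $u^{k+1}$ such that

$$\|G(x^{k+1},\lambda^{k+1})\|\le\tau_k,\qquad \lambda^{k+1}=\lambda^k+h(x^{k+1})/\sigma_k. \tag{1.3}$$

In the optimization case, $x^{k+1}$ is an approximate stationary point of the augmented Lagrangian $f+\langle\lambda^k,h\rangle+\|h\|^2/(2\sigma_k)$. Remote solutions of (1.3) are excluded by the localization condition

$$\|u^{k+1}-u^k\|\le c\,\Delta(u^k). \tag{1.4}$$

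The closest earlier result is due to Izmailov, Kurennoy and Solodov [11, Theorem 3.1]. It assumes that $F$ and $h'$ are Lipschitzian, $\bar\lambda$ is strongly noncritical, $\sigma_k=\rho(u^k)^\theta$ with $\theta\in(0,1]$, $\tau_k=o(\Delta(u^k))$, and $c>3$. It concludes that sequences satisfying (1.3), (1.4) exist for $u^0$ near $\bar u$ and converge superlinearly.

Other local theories for nonconvex problems rest on second-order sufficiency [4, 6, 9], on strong variational sufficiency [17], or on a Lipschitzian error bound [15]. For smooth equality constraints, each of these hypotheses implies noncriticality. Yet critical multipliers commonly exist when the constraints are degenerate, and they attract and slow down Newton-type methods [12, 13]. Their effect on the dual trajectories and the rate of the method of multipliers was examined by Izmailov [8] and by Izmailov and Uskov [14]. We know of no published theorem giving solvable subproblems and Q-superlinear convergence from a full neighborhood of a critical multiplier of a nonconvex problem.

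We prove such a theorem when $F'$ and $h''$ are Lipschitzian.

- In the optimization case, the conclusion of [11, Theorem 3.1] holds at every multiplier that is not 2-critical, for any $c>1$, if one takes $\theta>1$ (Theorem 3.1 and Corollary 3.1). It also holds for variational problems under condition (A) of Section 2.
- For almost all values of the Hessians at $\bar x$, an optimization problem has no 2-critical multipliers. Then $\lambda^0$ can be arbitrary, provided $\sigma_0$ is small enough and the first subproblem solution is suitably selected (Section 3.2).
- The one-step estimate of Theorem 3.1 fails at every 2-critical multiplier. At a critical multiplier, the contraction can fail for every $\theta\le1$ (Section 4).

As in [11], subproblem solutions are stationary points and need not be minimizers.

The main difficulty is solvability of the subproblems, whose Jacobians can be singular near a critical multiplier. We reduce the subproblem to a perturbation of an odd cubic equation and apply Borsuk's theorem. Reductions of this kind are classical in bifurcation theory. The new step is a lower bound for the cubic mapping that is uniform over all nearby multipliers and all small scales.

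As a by-product, the reduction also treats strongly noncritical multipliers, with the smoothness of [11] and arbitrary small $\sigma_k$ (Theorem 3.2). This answers the two questions on penalty parameters raised in [11, Section 5].

Section 2 collects definitions and an iteration lemma. Section 3 contains the convergence results, Section 4 discusses sharpness, and Section 5 lists what remains open. The bound for the cubic mapping is proved in the Appendix.

Norms are Euclidean, $B(u,\delta)$ is a closed ball, and $A^+$ is the pseudoinverse of $A$. We use the standard properties of the Brouwer degree [3, Chapter 1]. On a zero-dimensional space the degree is taken to be 1.

## 2 Preliminaries

### 2.1 Critical and 2-critical multipliers

From now on $\bar x=0$, and $F$ and $h'$ are Lipschitzian near $0$. Put

$$A=h'(0),\qquad K=\ker A,\qquad N=\ker A^{\mathrm T}.$$

Let $\Pi$, $P$ and $\pi$ be the orthogonal projectors onto $K$, $N$ and $\mathcal M=\bar\lambda+N$, respectively. Then $A^+A=I-\Pi$ and $AA^+=I-P$. Define

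$$E(x,\lambda)=G(x,\lambda)-G(0,\lambda),\qquad e(x)=h(x)-Ax.$$

Note that $G(0,\lambda)=A^{\mathrm T}(\lambda-\pi(\lambda))$, $\Pi G=\Pi E$ and $Ph=Pe$.

Fix $L\ge\max\{1,\|A^+\|\}$ such that, for $x,x'\in B(0,1/L)$ and $\lambda,\lambda'\in B(\bar\lambda,1)$,

$$\begin{aligned}
\|E(x,\lambda)-E(x',\lambda)\|&\le L\|x-x'\|,\\
\|E(x,\lambda)-E(x,\lambda')\|&\le L\|x\|\,\|\lambda-\lambda'\|,\\
\|e(x)-e(x')\|&\le L\max\{\|x\|,\|x'\|\}\,\|x-x'\|.
\end{aligned}\tag{2.1}$$

In particular, $\rho(u)=O(\Delta(u))$ near $\bar u$.

Following [11], $\bar\lambda$ is *strongly noncritical* if $\Pi J\xi\ne0$ for all $\xi\in K\setminus\{0\}$ and all $J$ in the Clarke generalized Jacobian of $G(\cdot,\bar\lambda)$ at $0$. In that case $\Delta(u)=O(\rho(u))$ near $\bar u$; see [10] and [11, (2.16)].

To treat critical multipliers we need more smoothness:

**(S)** $F$ and $h'$ are differentiable near $0$, with Lipschitzian derivatives.

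Under (S), put

$$H(\lambda)=\frac{\partial G}{\partial x}(0,\lambda),\qquad q(x)=\tfrac12Ph''(0)[x,x].$$

After enlarging $L$, we may assume that $H$ is $L$-Lipschitzian on $\mathbb R^l$ and that, for $x$ and $\lambda$ as in (2.1),

$$\|E(x,\lambda)-H(\lambda)x\|\le L\|x\|^2,\qquad \|Ph(x)-q(x)\|\le L\|x\|^3. \tag{2.2}$$

Let $\mathcal H(\lambda)=\Pi H(\lambda)|_K$, an operator on $K$, and let $Q=\ker\mathcal H(\bar\lambda)$ be the *critical subspace*. The multiplier $\bar\lambda$ is *critical* if $Q\neq\{0\}$. It is *2-critical* if

$$q(\xi)=0\quad\text{for some }\xi\in Q\setminus\{0\}.$$

To our knowledge, this second-order notion of criticality goes back to Izmailov and Solodov [12]. We claim no novelty for it, for its nongenericity (Proposition 3.2), or for the error bound in Lemma 2.1. The short proofs are included for completeness.

Define the odd cubic mapping

$$C(\xi)=\Pi\sum_{i=1}^l q_i(\xi)\,h_i''(0)\xi,\qquad \xi\in K.$$

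It is the gradient on $K$ of $\frac12\|q\|^2$, and

$$\langle C(\xi),\xi\rangle=2\|q(\xi)\|^2,\qquad \mathcal H(\mu+q(\xi)/\sigma)\xi=\mathcal H(\mu)\xi+C(\xi)/\sigma. \tag{2.3}$$

Our assumption on the multiplier is the following.

**(A)** At least one of these conditions holds:

- **(A1)** $\mathcal H(\bar\lambda)$ is symmetric and $\bar\lambda$ is not 2-critical;
- **(A2)** $\dim Q\le1$, and $C(\xi)\notin\operatorname{im}\mathcal H(\bar\lambda)$ for all $\xi\in Q\setminus\{0\}$.

Noncritical multipliers satisfy (A2). Also, (A2) excludes 2-criticality, since $q(\xi)=0$ implies $C(\xi)=0$. Hence, *in the optimization case, (A) says exactly that $\bar\lambda$ is not 2-critical.*

**Lemma 2.1** *Let (S) hold, and let $\bar\lambda$ not be 2-critical. Then there is $\kappa_0>0$ such that*

$$\Delta(u)\le\kappa_0\big(\|G(u)\|+\|h(x)\|^{1/2}\big)$$

*for all $u$ near $\bar u$.*

**Proof.** Since $\lambda-\pi(\lambda)=(A^+)^{\mathrm T}G(0,\lambda)$, we have $\|\lambda-\pi(\lambda)\|\le L(\|G(u)\|+L\|x\|)$. So it is enough to bound $\|x\|$.

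If no such bound holds, there is a sequence $u^k\to\bar u$ with $t_k=\|x^k\|>0$, $G(u^k)=o(t_k)$, $h(x^k)=o(t_k^2)$ and $x^k/t_k\to\xi$. Then $\|\xi\|=1$ and $A\xi=0$. By (2.2),

$$\mathcal H(\bar\lambda)\xi=\lim\Pi G(u^k)/t_k=0,\qquad q(\xi)=\lim Ph(x^k)/t_k^2=0.$$

Thus $\bar\lambda$ is 2-critical, a contradiction. ∎

### 2.2 An iteration lemma

We use a variant of Fischer's argument [5] that allows a summable slack $\beta_k\ge0$. Write $\Delta_k=\Delta(u^k)$ and $D_k=\Delta_k+\beta_k$, and consider the localization condition

$$\|u^{k+1}-u^k\|\le cD_k. \tag{2.4}$$

For $\beta_k=0$ this is (1.4).

**Lemma 2.2** *Let $c>1$ and $\varrho>0$, and suppose that*

$$\delta_*:=\|u^0-\bar u\|+\sum_k\beta_k\le\varrho/(3c).$$

*Let a finite or infinite sequence $\{u^k\}$ satisfy (2.4). Assume that whenever $u^{k+1}\in B(\bar u,\varrho)$, we have $\Delta_{k+1}\le\omega_kD_k$ with $\omega_k\le1/(4c)$.*

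*Then $\|u^k-\bar u\|\le3c\delta_*$ and $D_k\le\varrho$ for all $k$. If the sequence is infinite, it converges to some $u^*\in\{0\}\times\mathcal M$. If, moreover, all $\beta_k$ vanish, then*

$$\|u^{k+1}-u^*\|\le2c\,\omega_k\|u^k-u^*\|. \tag{2.5}$$

**Proof.** Suppose that $u^0,\dots,u^k\in B(\bar u,\varrho)$. Then

$$\sum_{j\le k}D_j\le\Delta_0+\frac14\sum_{j<k}D_j+\sum_j\beta_j,$$

so $\sum_{j\le k}D_j\le\frac43\delta_*\le\varrho$. By (2.4),

$$\|u^{k+1}-\bar u\|\le\delta_*+\tfrac43c\delta_*\le3c\delta_*\le\varrho.$$

The first assertion follows by induction. An infinite sequence therefore has finite length, and $\Delta_k\to0$. If all $\beta_k$ vanish, then

$$\|u^{k+1}-u^*\|\le c\sum_{j>k}\Delta_j\le\tfrac43c\,\Delta_{k+1}\le2c\,\omega_k\Delta_k,$$

and $\Delta_k\le\|u^k-u^*\|$. ∎

## 3 Main results

For a dual estimate $\tilde\lambda$, the exact subproblem is

$$G(x,\lambda)=0,\qquad h(x)=\sigma(\lambda-\tilde\lambda). \tag{3.1}$$

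Throughout this section,

$$\mu=\pi(\tilde\lambda),\qquad p=\tilde\lambda-\mu,\qquad d=\|p\|.$$

We first reduce (3.1) to an equation on $K$. This step uses only (2.1).

Set $\varepsilon_0=1/(12L^3)$, and let $\sigma,t>0$ satisfy

$$\|\mu-\bar\lambda\|\le\tfrac12,\qquad \sigma\le\varepsilon_0,\qquad t^2\le\varepsilon_0\sigma,\qquad \sigma d\le\varepsilon_0t. \tag{3.2}$$

Put $b=\sigma d+\sigma t+t^2$ and

$$W=\{(z,\nu)\in K^\perp\times\operatorname{im}A:\ \|z\|\le4L^3b,\ \|\nu\|\le2L^2t\}.$$

To each $\xi\in K\cap B(0,t)$ and $w=(z,\nu)\in W$ we associate

$$x=\xi+z,\qquad \lambda=\mu+\nu+Ph(x)/\sigma. \tag{3.3}$$

By (3.2), $t\le\varepsilon_0$ and $b\le3\varepsilon_0t$, so $\|z\|\le t$. Hence

$$\|x\|\le2t,\qquad \|\lambda-\pi(\lambda)\|=\|\nu\|\le2L^2t,\qquad \|\pi(\lambda)-\mu\|\le4Lt^2/\sigma. \tag{3.4}$$

In particular, $\|x\|\le1/L$ and $\|\lambda-\bar\lambda\|\le\frac12+6L^2\varepsilon_0\le1$. Thus (2.1) applies to these points, and so does (2.2) under (S).

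**Lemma 3.1** *Assume (3.2). Let $\Omega\subset B(0,t)$ be an open subset of $K$, and let $\varphi:\overline\Omega\to K$ be continuous. Suppose that, with $x,\lambda$ given by (3.3),*

$$\|\Pi E(x,\lambda)-\varphi(\xi)\|<\|\varphi(\xi)\|\qquad\forall\,(\xi,w)\in\partial\Omega\times W, \tag{3.5}$$

*and that $\deg(\varphi,\Omega,0)\neq0$. Then (3.1) has a solution satisfying (3.4).*

**Proof.** Define

$$T(\xi,w)=\Big(A^+\big(\sigma(\nu-p)-e(x)\big),\ -(A^+)^{\mathrm T}E(x,\lambda)\Big).$$

The first component lies in $K^\perp$ and has norm at most $L(2L^2\sigma t+\sigma d+4Lt^2)\le4L^3b$. The second lies in $\operatorname{im}A$ and has norm at most $2L^2t$. So $T$ maps $\overline\Omega\times W$ continuously into $W$.

Let $O$ be an open ball of $K^\perp\times\operatorname{im}A$ containing $W$, and let $\hat w$ be the projection of $w$ onto $W$. On $\overline\Omega\times\overline O$, consider the homotopy

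$$(\xi,w)\mapsto\Big((1-s)\varphi(\xi)+s\,\Pi E(x,\lambda),\ w-sT(\xi,\hat w)\Big),\qquad s\in[0,1],$$

where $(x,\lambda)$ is associated with $(\xi,\hat w)$. At a zero, $w=sT(\xi,\hat w)\in W\subset O$, and $\xi\notin\partial\Omega$ by (3.5). Hence the degree on $\Omega\times O$ is constant. At $s=0$ it equals $\deg(\varphi,\Omega,0)\ne0$.

Therefore there is $(\xi,w)\in\Omega\times W$ with $w=T(\xi,w)$ and $\Pi E(x,\lambda)=0$. The equation for $z$ gives

$$(I-P)h(x)=Az+(I-P)e(x)=\sigma(\nu-p).$$

By (3.3), this means $h(x)=\sigma(\lambda-\tilde\lambda)$. The equation for $\nu$ gives $A^{\mathrm T}\nu=-(I-\Pi)E(x,\lambda)$. Hence

$$G(x,\lambda)=A^{\mathrm T}\nu+E(x,\lambda)=\Pi E(x,\lambda)=0.\qquad∎$$

### 3.1 Superlinear convergence

The next statement is the core of the analysis. It does not require $d$ to be small.

**Proposition 3.1** *Under (S) and (A), there exist $a\ge1$ and $\delta_2>0$ with the following property. If $\sigma>0$,*

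$$\|\mu-\bar\lambda\|\le\delta_2\quad\text{and}\quad r:=a\big(\sigma+\sigma^{1/3}d^{2/3}\big)\le\delta_2,$$

*then (3.1) has a solution $u$ with*

$$\|u-(0,\mu)\|\le8L^2r. \tag{3.6}$$

**Proof.** Take $\gamma$ and $\delta_1$ from Lemma A.1 in the Appendix. Set $\delta_2=\min\{\delta_1,\varepsilon_0\}$, fix $a>\max\{1,(48L^5/\gamma)^2\}$, and put $t=\sqrt{\sigma r}$.

The definition of $r$ gives $\sigma\le r/a$ and $\sqrt\sigma\,d\le(r/a)^{3/2}$. Hence $t\le r/\sqrt a$, and

$$\sigma d\le a^{-3/2}tr,\qquad \sigma t\le a^{-1}tr,\qquad t^2\le a^{-1/2}tr.$$

Since $r\le\varepsilon_0$, conditions (3.2) hold. Moreover,

$$b\le3a^{-1/2}tr. \tag{3.7}$$

Let $Y$ be the set given by Lemma A.1 for $\mu$ and $r$. Put

$$\Omega=tY,\qquad \varphi(\xi)=\mathcal H\big(\mu+q(\xi)/\sigma\big)\xi.$$

By (2.3),

$$\varphi(ty)=tr\big(r^{-1}\mathcal H(\mu)y+C(y)\big),$$

so $\|\varphi\|\ge\gamma tr$ on $\partial\Omega$. The set $\Omega$ is bounded, open and symmetric, and it contains $0$. The mapping $\varphi$ is odd. By Borsuk's theorem [3, Theorem 4.1], $\deg(\varphi,\Omega,0)$ is odd, and hence nonzero.

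It remains to check (3.5). By (2.1) and (2.2),

$$\|Ph(x)-q(\xi)\|\le\|e(x)-e(\xi)\|+\|Ph(\xi)-q(\xi)\|\le2Lt\|z\|+Lt^3.$$

Using $t^2/\sigma=r\le1$, $t^2\le b$ and $\|z\|\le4L^3b$, we obtain

$$\begin{aligned}
\|\Pi E(x,\lambda)-\varphi(\xi)\|
&\le\|E(x,\lambda)-E(\xi,\lambda)\|+\|E(\xi,\lambda)-H(\lambda)\xi\|\\
&\qquad+t\,\|H(\lambda)-H(\mu+q(\xi)/\sigma)\|\\
&\le L\|z\|+Lt^2+Lt\Big(2L^2t+\frac{2Lt\|z\|+Lt^3}{\sigma}\Big)\\
&\le16L^5b.
\end{aligned}$$

By (3.7) and the choice of $a$, this is less than $\gamma tr$.

Lemma 3.1 now provides a solution. By (3.4), its distance from $(0,\mu)$ is at most $2t+2L^2t+4Lr\le8L^2r$. ∎

We can now prove the main theorem.

**Theorem 3.1** *Assume (S) and (A). In the optimization case, (A) means only that $\bar\lambda$ is not 2-critical. For every $c>1$ there exist $\varepsilon,\delta,\kappa>0$ with the following property.*

*Let $u^0$ and numbers $\beta_k\ge0$ satisfy $\delta_*=\|u^0-\bar u\|+\sum_k\beta_k\le\delta$. Let the parameters be chosen in any way subject to*

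$$0<\sigma_k\le\varepsilon D_k,\qquad 0\le\tau_k\le\varepsilon D_k. \tag{3.8}$$

*Then the following assertions hold.*

(i) *At each iteration there is a point $u^{k+1}$ satisfying (1.3) and (2.4), even if $\tau_k=0$.*

(ii) *Every sequence satisfying (1.3) and (2.4) stays in $B(\bar u,3c\delta_*)$. It terminates at or converges to a point $u^*=(\bar x,\lambda^*)$ with $\lambda^*\in\mathcal M$, and*

$$\Delta_{k+1}\le\kappa\big(\tau_k+\sqrt{\sigma_kD_k}\big). \tag{3.9}$$

(iii) *If all $\beta_k$ vanish, then $u^k\to u^*$ and $\Delta_k\to0$ Q-linearly. Both rates are Q-superlinear if, in addition, $\sigma_k+\tau_k=o(\Delta_k)$.*

**Proof.** Choose $\varrho\le\delta_2$ so that Lemma 2.1 applies on $B(\bar u,\varrho)$. Set $\delta=\varrho/(3c)$ and $\kappa=\kappa_0\sqrt c$. Choose $\varepsilon>0$ so that

$$\kappa(\varepsilon+\sqrt\varepsilon)\le\frac1{4c},\qquad 8L^2a(\varepsilon+\varepsilon^{1/3})\le\min\{1,c-1\}. \tag{3.10}$$

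Consider any finite or infinite sequence satisfying (1.3) and (2.4). We have $\|G(u^{k+1})\|\le\tau_k$ and $\|h(x^{k+1})\|\le c\sigma_kD_k$. So Lemma 2.1 gives (3.9) whenever $u^{k+1}\in B(\bar u,\varrho)$. By (3.8) and (3.10), Lemma 2.2 applies with

$$\omega_k=\kappa\big(\tau_k/D_k+\sqrt{\sigma_k/D_k}\big).$$

If the method stops, then $\Delta_k=0$ by Lemma 2.1. This proves (ii). Assertion (iii) follows from (2.5) and (3.9).

For (i), suppose that $u^0,\dots,u^k$ have been constructed. By Lemma 2.2, $u^k\in B(\bar u,\varrho)$ and $D_k\le\varrho$. Take $\tilde\lambda=\lambda^k$ and $\sigma=\sigma_k$. Then $\|\mu-\bar\lambda\|\le\delta_2$ and $d\le D_k$, and therefore

$$r\le a(\varepsilon+\varepsilon^{1/3})D_k\le\delta_2.$$

Proposition 3.1 yields an exact solution $u$. Since $\|u^k-(0,\mu)\|=\Delta_k$, (3.6) and (3.10) give

$$\|u-u^k\|\le\Delta_k+8L^2r\le cD_k.\qquad∎$$

By (i), the exact subproblem solution nearest to $u^k$ always satisfies (2.4). The parameters can be computed from the residual, as follows.

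**Corollary 3.1** *Assume (S) and (A), and let $c>1$ and $\theta>1$. Take $\sigma_k=\rho(u^k)^\theta$ and $\tau_k=\tau(u^k)$, where $0\le\tau(u)=o(\Delta(u))$ as $u\to\bar u$.*

*For every $u^0$ close enough to $\bar u$ there is a sequence satisfying (1.3) and (1.4). Every such sequence terminates at, or converges Q-superlinearly to, a point of $\{\bar x\}\times\mathcal M$. If $\tau(u)=O(\rho(u)^{(1+\theta)/2})$, the Q-order is at least $(1+\theta)/2$.*

**Proof.** Take $\beta_k=0$. Since $\rho=O(\Delta)$, condition (3.8) holds at all nonsolutions in a neighborhood of $\bar u$. By induction, the iterates stay in $B(\bar u,3c\|u^0-\bar u\|)$, which lies in that neighborhood when $u^0$ is close to $\bar u$.

Superlinear convergence now follows from Theorem 3.1(iii). For the last assertion, use (2.5) with $\omega_k=O(\Delta_k^{(\theta-1)/2})$. ∎

**Remark 3.1** The slack $\beta_k$ accommodates parameters fixed in advance. Let $\sum_k\sigma_k$ be small enough and $\tau_k\le\sigma_k$. Then (3.8) holds with $\beta_k=\sigma_k/\varepsilon$, and convergence follows under the relaxed localization condition (2.4).

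For example, let $\sigma_k=\sigma_0\vartheta^k$ with $\vartheta\in(0,1)$. Then (3.9) implies $\Delta_{k+1}\le\frac\vartheta2\Delta_k+O(\sigma_k)$. Hence $\Delta_k=O(\sigma_k)$, and by (2.4), $\|u^k-u^*\|=O(\sigma_k)$. This holds whether or not $\lambda^*$ is critical.

### 3.2 Arbitrary starting multipliers, optimization case

Let $F=f'$. Fix $A$ and $f'(0)\in\operatorname{im}A^{\mathrm T}$. These data determine $K$, $N$ and $\mathcal M$. Regard

$$X=(f''(0),h_1''(0),\dots,h_l''(0))$$

as a point in the space $\mathcal X$ of $(l+1)$-tuples of symmetric matrices.

**Proposition 3.2** *For Lebesgue-almost every $X\in\mathcal X$, no multiplier in $\mathcal M$ is 2-critical.*

**Proof.** We may assume that $K\ne\{0\}$. Fix $\lambda\in\mathcal M$ and a unit vector $\xi\in K$. The linear mapping

$$X\mapsto(\mathcal H(\lambda)\xi,\,q(\xi))\in K\times N$$

is onto: choose $h''(0)$ to prescribe the second component, and then $f''(0)$ to prescribe the first. Hence the triples $(X,\lambda,\xi)$ at which it vanishes form a smooth manifold of dimension

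$$\dim\mathcal X+\dim N+(\dim K-1)-(\dim K+\dim N)=\dim\mathcal X-1.$$

The projection of this manifold to $\mathcal X$ has measure zero. ∎

Critical multipliers behave differently. Suppose, for instance, that $\dim K$ is odd and $\eta\in N\setminus\{0\}$. For almost every $X$, the polynomial $s\mapsto\det\mathcal H(\bar\lambda+s\eta)$ has odd degree, and so a critical multiplier exists.

**Corollary 3.2** *In the optimization case, assume (S). Let $\lambda^0\in\mathbb R^l$ be any vector such that $\bar\lambda=\pi(\lambda^0)$ is not 2-critical. For almost every $X$, this is true of all $\lambda^0$.*

*Then, for all sufficiently small $\sigma_0>0$, the first exact subproblem has a solution $u^1$ with $\|u^1-\bar u\|=O(\sigma_0^{1/3})$. Corollary 3.1 applies to the iterations started from this $u^1$.*

**Proof.** Apply Proposition 3.1 with $\tilde\lambda=\lambda^0$. Here $\mu=\bar\lambda$ and $d$ is fixed, so $r=O(\sigma_0^{1/3})$. ∎

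The bound on $\sigma_0$ depends on $\lambda^0$. For regular constraints under second-order sufficiency, it is classical that a large penalty compensates for a remote starting multiplier [1, Proposition 2.4].

### 3.3 Arbitrary penalty parameters, noncritical case

At a strongly noncritical multiplier, Lemma 3.1 needs neither (S) nor any link between $\sigma_k$ and $\Delta_k$.

**Theorem 3.2** *Let $F$ and $h'$ be Lipschitzian near $\bar x$, and let $\bar\lambda$ be strongly noncritical. For every $c>1$ there exist $\varepsilon,\delta,\kappa>0$ with the following property. If $\|u^0-\bar u\|\le\delta$, $0<\sigma_k\le\varepsilon$ and $0\le\tau_k\le\varepsilon\Delta_k$, then assertions (i) and (ii) of Theorem 3.1 hold with $\beta_k=0$ and with (3.9) replaced by*

$$\Delta_{k+1}\le\kappa(\tau_k+\sigma_k\Delta_k).$$

*Convergence is Q-linear. It is Q-superlinear if $\sigma_k\to0$ and $\tau_k=o(\Delta_k)$.*

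**Proof.** The displayed estimate follows near $\bar u$ from $\Delta=O(\rho)$, (1.3) and (1.4). In view of Lemma 2.2, it suffices to prove (i) for $u^k\in B(\bar u,\varrho)$, with some $\varrho\le\frac12$ and all small $\varepsilon$.

Let $\mathcal J$ be the Clarke generalized Jacobian of $G(\cdot,\bar\lambda)$ at $0$. It is compact and convex. Hence there is $\gamma>0$ with $\|\Pi J\xi\|\ge2\gamma\|\xi\|$ for all $J\in\mathcal J$ and $\xi\in K$.

Put $\varphi(\xi)=\Pi E(\xi,\bar\lambda)$ and fix $J_0\in\mathcal J$. We use the mean-value theorem and the upper semicontinuity of the generalized Jacobian [2, Propositions 2.6.5 and 2.6.2]. For small $\xi\in K$, they show that each convex combination of $\varphi(\xi)$ and $\Pi J_0\xi$ equals $\Pi(J+J')\xi$ with $J\in\mathcal J$ and $\|J'\|\le\gamma$. Therefore $\|\varphi(\xi)\|\ge\gamma\|\xi\|$, and $\varphi$ has degree $\pm1$ on small balls about $0$.

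Take $\tilde\lambda=\lambda^k$ and $\sigma=\sigma_k$. If $d=0$, then $(0,\mu)$ is the required solution. Otherwise put $t=a\sigma d$ with $a\ge1/\varepsilon_0$. Since $d\le\varrho$, conditions (3.2) hold for small $\varepsilon$. For $\|\xi\|=t$, (2.1) and (3.4) give

$$\|\Pi E(x,\lambda)-\varphi(\xi)\|\le t\Big(4L^4(a^{-1}+\sigma+t)+L(\varrho+2L^2t+4La^2\sigma)\Big).$$

Choose $a$ large, and then $\varrho$ and $\varepsilon$ small, so that the right-hand side is less than $\gamma t$. Apply Lemma 3.1 on the open ball of radius $t$ in $K$. It gives a solution with

$$\|u-(0,\mu)\|\le4L^2a\sigma d+4La^2\sigma d^2\le(c-1)d$$

for small $\varepsilon$. This implies (1.4). ∎

Thus, in the setting of [11], $\sigma_k$ may tend to zero in an arbitrary way, and the neighborhood of starting points does not depend on it. Theorem 3.2 contains Theorems 3.1 and 3.2 of [11].

## 4 Sharpness of the assumptions

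We first show that 2-criticality is exactly the obstruction in the optimization case.

**Proposition 4.1** *Assume (S). If $\bar\lambda$ is 2-critical, then assertion (ii) of Theorem 3.1 is false for every choice of $c>1$ and $\varepsilon,\delta,\kappa>0$, even with all $\beta_k=0$. Consequently, in the optimization case, the conclusion of Theorem 3.1 holds if and only if $\bar\lambda$ is not 2-critical.*

**Proof.** Take a unit vector $\xi\in Q$ with $q(\xi)=0$. There exist $z$ and $\nu$ such that

$$Az+\tfrac12h''(0)[\xi,\xi]=0,\qquad H(\bar\lambda)\xi+A^{\mathrm T}\nu=0.$$

For small $t>0$, put $u^0=(t\xi+t^2z,\ \bar\lambda+t\nu)$. Then

$$h(x^0)=O(t^3),\qquad G(u^0)=O(t^2),\qquad t/2\le\|x^0\|\le\Delta_0=O(t).$$

If $u^0$ solves (1.2), the method stops with $x^0\ne\bar x$, contrary to (ii). Otherwise take

$$\sigma_0=t^{3/2},\qquad \tau_0=t^{5/4},\qquad x^1=x^0,\qquad \lambda^1=\lambda^0+h(x^0)/\sigma_0.$$

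Both $\|u^1-u^0\|$ and $\|G(u^1)\|$ are $O(t^{3/2})$. So (1.3), (1.4) and (3.8) hold for small $t$. However, $\Delta_1\ge t/2$, while the right-hand side of (3.9) is $O(t^{5/4})$. ∎

That proof uses an inexact step. The exact method can also break down at a 2-critical multiplier.

**Example 4.1** Let $f(x)=x_1^3/3+x_1x_2$ and $h(x)=x_2$. The unique multiplier $\bar\lambda=0$ at $\bar x=0$ is 2-critical. System (3.1) reduces to

$$x_1^2-\sigma x_1-\sigma\tilde\lambda=0,$$

which has no solution when $\tilde\lambda<-\sigma/4$.

The next example concerns the restriction on $\sigma_k$ and the form of (3.9).

**Example 4.2** Let $f(x)=x_1x_2$ and $h(x)=(x_2,\ x_1^2/2)$. The only feasible point is $\bar x=0$, and $\mathcal M=\{0\}\times\mathbb R$. We have $K=\mathbb R\times\{0\}$, $\mathcal H(\lambda)=\lambda_2$ and $q((1,0))=(0,\frac12)$. So $\bar\lambda=0$ is critical but not 2-critical.

Start from $x^0=0$ and $\lambda^0=(d,0)$ with $0<d<1$. Then $\rho(u^0)=\Delta_0=d$, and (3.1) reduces to

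$$x_1^3=2\sigma^2(x_1+d).$$

Each root satisfies either $x_1<-d$ or $x_1>(2\sigma^2d)^{1/3}$. Thus every exact step has

$$\Delta_1>\min\{1,(\sigma/d)^{2/3}\}\,\Delta_0.$$

A uniform contraction therefore requires $\sigma=O(\Delta_0)$, and a contraction factor tending to zero requires $\sigma=o(\Delta_0)$. In particular, under the rule $\sigma_0=\rho(u^0)^\theta$ of [11], with any $\theta\le1$, every exact step from $u^0$ increases $\Delta$.

Now start from $x^0=(0,d)$ and $\lambda^0=(0,-d)$, with $\sigma=o(d)$. Again $\Delta_0=d$. An exact solution is

$$x_1=\sqrt{2\sigma(\sigma+d)},\qquad x_2=-\sigma x_1,\qquad \lambda=(-x_1,\sigma).$$

The step has length $(\sqrt2+o(1))d$, and $\Delta_1\ge\sqrt{2\sigma\Delta_0}$. So, for $c>\sqrt2$, the square root in (3.9) cannot be improved.

Finally, without symmetry it is not enough to exclude 2-criticality.

**Example 4.3** Let $F(x)=(x_2,x_3,0)$ and $h(x)=(x_3,\ (x_1^2+x_2^2)/2)$, with $\bar u=0$. Then $Q$ is spanned by $\xi=(1,0,0)$, and $q(\xi)\ne0$. But $C(\xi)=\xi/2$ belongs to $\operatorname{im}\mathcal H(0)$, so (A) fails.

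Start from $x^0=0$ and $\lambda^0=(d,0)$ with $d>0$. Eliminating $x$ and $\lambda_1$ from (3.1) gives

$$2\lambda_2^5=\sigma d^2(1+\lambda_2^2).$$

For $\sigma=\varepsilon d$, every solution has $\lambda_2\ge(\varepsilon d^3/2)^{1/5}$. For any fixed $c$ and $\varepsilon$, this violates (1.4) when $d$ is small.

## 5 Concluding remarks and open questions

For equality-constrained optimization problems satisfying (S), criticality of a multiplier does not prevent local superlinear convergence of the method of multipliers, unless the multiplier is 2-critical. The price is faster growth of the penalty parameter: the range $\theta\le1$ of [11] is replaced by $\theta>1$. Our rates count outer iterations and say nothing about the cost of the increasingly ill-conditioned subproblems.

Several questions remain. Theorem 3.1 does not cover a fixed penalty parameter at a critical multiplier, or data with only Lipschitzian first derivatives. For nonsymmetric problems with $\dim Q\ge2$, we have no counterpart of (A2). Example 4.3 suggests that larger exponents $\theta$ may compensate for the failure of (A). Inequality constraints are not treated here. By [11, Example 4.1], they require further assumptions even at noncritical multipliers.

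## Appendix

The following lemma supplies the domain on which Borsuk's theorem is applied. The domain is allowed to depend on $\mu$ and $r$, because the cubic mapping may vanish on any sphere fixed in advance. The lower bound is independent of $\mu$ and $r$.

**Lemma A.1** *Under (S) and (A), there exist $\gamma,\delta_1>0$ with the following property. For every $\mu\in\mathcal M\cap B(\bar\lambda,\delta_1)$ and every $r\in(0,\delta_1]$, there is an open subset $Y$ of $K$ such that $0\in Y=-Y\subset B(0,1)$ and*

$$\|r^{-1}\mathcal H(\mu)y+C(y)\|\ge\gamma\qquad\forall\,y\in\partial Y.$$

**Proof.** Suppose the contrary. Then there are $\mu_k\to\bar\lambda$ and $r_k\to0+$ for which no such set exists with $\gamma=1/k$. Put $S_k=r_k^{-1}\mathcal H(\mu_k)$, and let $Y_k$ be the connected component containing $0$ of

$$\{y\in K:\ \|S_ky+C(y)\|<1/k\}.$$

The set $Y_k$ is open and symmetric, and $\|S_ky+C(y)\|=1/k$ on its boundary. Hence $Y_k\not\subset B(0,1)$. So $Y_k$ contains a path $\Gamma_k\subset B(0,1)$ joining $0$ to the unit sphere.

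Along a subsequence, $\Gamma_k$ converges in the Hausdorff metric to a compact set $\Gamma$. This set is connected, and it contains $0$ and a unit vector.

Write

$$S_k=\sum_i s_k^i\,w_k^i(v_k^i)^{\mathrm T},$$

where $\{v_k^i\}_i$ and $\{w_k^i\}_i$ are orthonormal bases of $K$. Under (A2), use a singular value decomposition. Under (A1), $S_k$ is symmetric, because $\mathcal H(\mu_k)-\mathcal H(\bar\lambda)$ always is. In that case use a spectral decomposition, with $w_k^i=v_k^i$.

Passing to a further subsequence, assume that

$$v_k^i\to v^i,\qquad w_k^i\to w^i,\qquad s_k^i\to s^i\in[-\infty,+\infty].$$

Let $\mathcal I$ be the set of indices for which $s^i$ is finite, and let $V=\operatorname{span}\{v^i:i\in\mathcal I\}$. For $i\in\mathcal I$,

$$\mathcal H(\mu_k)v_k^i=r_ks_k^iw_k^i\to0,\qquad \mathcal H(\mu_k)^{\mathrm T}w_k^i=r_ks_k^iv_k^i\to0.$$

Thus $V\subset Q$, and $w^i\in\ker\mathcal H(\bar\lambda)^{\mathrm T}$ for $i\in\mathcal I$.

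Every $y\in\Gamma$ is a limit of points $y^k\in\Gamma_k$. For each $i$, these points satisfy

$$s_k^i\langle v_k^i,y^k\rangle+\langle w_k^i,C(y^k)\rangle\to0.$$

The second term is bounded, so $\langle v^i,y\rangle=0$ for $i\notin\mathcal I$. Therefore $\Gamma\subset V$, and

$$s^i\langle v^i,y\rangle+\langle w^i,C(y)\rangle=0\qquad\forall\,y\in\Gamma,\ i\in\mathcal I. \tag{a.1}$$

*Case (A1).* Here $w^i=v^i$. So (a.1) says that every $y\in\Gamma$ is a stationary point on $V$ of the polynomial

$$\psi(y)=\frac12\sum_{i\in\mathcal I}s^i\langle v^i,y\rangle^2+\frac12\|q(y)\|^2.$$

By Sard's theorem, $\psi(\Gamma)$ has measure zero. It is also an interval containing $\psi(0)=0$. Hence $\psi=0$ on $\Gamma$.

On the other hand, (a.1) and (2.3) give

$$\sum_{i\in\mathcal I}s^i\langle v^i,y\rangle^2=-2\|q(y)\|^2\qquad\forall\,y\in\Gamma.$$

Thus $\psi=-\frac12\|q\|^2$ on $\Gamma$, and so $q$ vanishes there. Since $\Gamma\subset Q$ contains a unit vector, $\bar\lambda$ is 2-critical. This contradicts (A1).

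*Case (A2).* Since $\Gamma\subset V\subset Q$ contains a unit vector, $\dim Q=1$ and $\mathcal I$ consists of a single index $i$. The connected set $\Gamma$ then contains the points $\alpha v^i$ for all $\alpha$ in an interval of length one. For these $\alpha$, (a.1) reads

$$s^i\alpha+\alpha^3\langle w^i,C(v^i)\rangle=0.$$

Hence $\langle w^i,C(v^i)\rangle=0$. But $w^i$ spans $\ker\mathcal H(\bar\lambda)^{\mathrm T}$, so $C(v^i)\in\operatorname{im}\mathcal H(\bar\lambda)$. This contradicts (A2). ∎
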